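# The Block Error Threshold and Error Exponent of Codes Selected by Partial Distances from a Kronecker Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial distances multiply under the Kronecker product. Keeping the rows of $A^{\otimes n}$ with the largest partial distances therefore gives an explicit code that does not depend on the channel. For every binary polarizing matrix $A$ and every fixed rate $R\in(0,1)$, we determine the block error threshold of this code under maximum a posteriori decoding on binary memoryless symmetric channels. The threshold $I^*(A,R)$ is given by a finite formula. On every such channel of capacity above $I^*$, the block error probability at length $N$ is at most $\exp(-N^{E(A)-o(1)})$, where $E(A)$ is the exponent of $A$. Below $I^*$ it tends to one. A balance condition that involves no symmetry of $A$ guarantees $I^*=R$. For other matrices $I^*$ can equal one or lie strictly between $R$ and one.

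**Index Terms.** Partial distances, exponent, Kronecker product, Reed–Muller codes, block error probability, universal codes.

## I. Introduction

A polar code [1] is spanned by some rows of a Kronecker power $A^{\otimes n}$. Korada *et al.* [2] showed that its error probability under successive cancellation decoding is governed by an exponent $E(A)$, computed from the partial distances of $A$. The rows must be chosen for the channel, and in general no single choice serves all channels of a given capacity under that decoder [3]. Lee and Yang [4] proved that partial distances are multiplicative under the Kronecker product, and used this to design large matrices with high exponent.

Their formula suggests another rule: keep the rows of $A^{\otimes n}$ with the largest partial distances. Does this one code attain both the capacity and the exponent $E(A)$ on every binary memoryless symmetric (BMS) channel, under maximum a posteriori (MAP) decoding?

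For Arıkan's matrix the rule gives Reed–Muller codes. They achieve capacity on the erasure channel [5], and on all BMS channels for bit error [6] and block error [7]; see also [8], which treats their products. These proofs use the affine symmetry of Reed–Muller codes. Two other families of matrices give Berman codes and their duals, which Natarajan and Krishnan [9] showed to achieve erasure capacity for bit error. For a general matrix the code need not even be transitive.

In this paper, we find the exact block error threshold for every binary polarizing matrix and every fixed rate, and show that $E(A)$ is attained above it. The only obstruction comes from the subcodes supported on $S^n$, where $S$ is a set of columns of $A$. The threshold is the largest of their limiting rates. We do not provide an efficient decoder.

Several ideas are borrowed. Our balance condition is a form of semistability for filtered spaces [10] and codes [11]. Decoding from sub-blocks is central to [6], [7], and syndrome entropies are followed along the recursion in [12]. The use of hypercontractivity on tuples of coordinates is inspired by [13]. The two main additional tools are a decorrelation bound for posterior covariances (Lemma 10) and an amplification step that tolerates distant undecodable bits (Lemma 12).

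Section II fixes the notation. Section III bounds the dimension and the equivocation of codes built from the Kronecker product. Section IV contains the main results, Section V gives design examples, and Section VI concludes.

## II. Preliminaries

### A. Basic Notation and Definitions

Let $[l]=\{1,\dots,l\}$, let $Q$ be the Gaussian tail function, and let $h_2$ be the binary entropy in bits. Capacities are in bits, and other information quantities are in nats. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. All codes are binary and linear, and $\mathcal C[B]$ is the subcode of $\mathcal C$ supported in $B$. A sequence is *negligible* if it is $O(e^{-Mn})$ for every $M$.

**Definition 1 ([2]).** For an $l\times l$ matrix $A$ with rows $\mathbf a_i$, the partial distances and the exponent are
$$D_{A,i}=d(\mathbf a_i,\langle\mathbf a_{i+1},\dots,\mathbf a_l\rangle),\qquad E(A)=\frac1l\sum_i\log_lD_{A,i}.$$

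A polarizing matrix is invertible and has $E(A)>0$.

**Theorem 2 ([4]).** The row $\mathbf a_{i_1}\otimes\cdots\otimes\mathbf a_{i_n}$ of $A^{\otimes n}$ has partial distance $\prod_jD_{A,i_j}$.

A *scored matrix* is an invertible matrix whose rows carry scores $\phi(i)\in[-1,1]$ with sum zero. A polarizing matrix is scored by
$$\phi(i)=\log_lD_{A,i}-E(A).\tag{1}$$
Fix an order of the rows by nondecreasing score. The *pivot* of a nonzero vector is the first row, in this order, that occurs in its expansion. Let $P(S)$ be the set of pivots of vectors supported in $S\subseteq[l]$. Then $|P(S)|=|S|$, and $P(S)$ increases with $S$. With $V(\tau)=\langle\mathbf a_i:\phi(i)\ge\tau\rangle$, we have
$$\dim V(\tau)[S]=|\{i\in P(S):\phi(i)\ge\tau\}|.\tag{2}$$

**Definition 3.** For $S\ne\emptyset$, let $\mu_S$ and $\sigma_S^2$ be the averages of $\phi$ and $\phi^2$ over $P(S)$. The set $S$ is *tight* if $\mu_S=0$. The matrix is *balanced* if $\mu_S\le0$ for all $S$, and *strictly balanced* if $\mu_S<0$ for all $S\ne[l]$.

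Consider a product $A_1\otimes\cdots\otimes A_n$ of scored matrices. The factors always come from a fixed finite family, on which constants may depend. Its columns are indexed by the *points* of $\Omega=\prod_j[l_j]$, and $N=|\Omega|$. The score of a row is the sum of the scores of its factors. The rows of score at least $\tau$ span
$$\mathcal C(\tau)=\sum_{\tau_1+\dots+\tau_n\ge\tau}V_1(\tau_1)\otimes\cdots\otimes V_n(\tau_n).$$
This code does not change if each row $i$ of a factor is replaced by any vector with pivot $i$.

For a set $T\subseteq[n]$ of *positions*, define $\Omega_T$ and $\mathcal C_T(\tau)$ from the factors in $T$. If $|T^c|\le k$, then
$$\mathbb F_2^{\Omega_{T^c}}\otimes\mathcal C_T(\tau+k)\subseteq\mathcal C(\tau)\subseteq\mathbb F_2^{\Omega_{T^c}}\otimes\mathcal C_T(\tau-k).\tag{3}$$
Fixing the values at $k$ positions defines a *subcube* of codimension $k$. By (3), the following property holds.

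**(S)** Restrict a word of $\mathcal C(\tau+2k)$ to a subcube of codimension at most $k$, move it to any parallel subcube, and pad it with zeros. The result lies in $\mathcal C(\tau)$.

### B. Equivocation

Fix $p\in(0,1/2)$ and put $I_p=1-h_2(p)$. Bits are sent as signs. The channel $W_t$ outputs one BSC$(p)$ observation of $X$ together with the path $(sX+\beta_s)_{s\le t}$, where $\beta$ is a standard Brownian motion. Half the log-likelihood ratio at a point $y$ is $X_yh_y$, where the $h_y$ are i.i.d. and independent of $X$. Each $h_y$ is a bounded two-valued variable plus an independent $\mathcal N(t,t)$ variable.

Let $H_t(\mathcal C)=H(X|Y)$ for a uniform codeword sent over $W_t$. Equivalently, $X$ is uniform on all words and its coset of $\mathcal C$ is revealed.

**Lemma 4.**

i) If $\mathcal C'\subseteq\mathcal C$, then $H_t(\mathcal C')\le H_t(\mathcal C)\le H_t(\mathcal C')+\dim(\mathcal C/\mathcal C')$.

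ii) Partition $\Omega$ into $\Omega_1,\Omega_2,\dots$. Suppose each word of $\mathcal C$ that vanishes on $\Omega_1,\dots,\Omega_{i-1}$ restricts on $\Omega_i$ to a word of $\mathcal C_i$. Then $H_t(\mathcal C)\le\sum_iH_t(\mathcal C_i)$.

iii) Suppose two channels satisfy $I(X;Y')\le I(X;Y)+\delta$ for every law of one input bit. Replacing $Y'$ by $Y$ at all $N$ points increases the equivocation by at most $N\delta$.

iv) Let $\mathcal F_t$ consist of the Gaussian observations up to time $t$ and side information independent of the Brownian motions. Put $\Gamma=\operatorname{Cov}(X|\mathcal F_t)$ and $\mathrm{mmse}(t)=\mathbb E\operatorname{tr}\Gamma$. Then
$$-\tfrac{d}{dt}H(X|\mathcal F_t)=\tfrac12\mathrm{mmse}(t),\qquad-\tfrac{d}{dt}\mathrm{mmse}(t)=\mathbb E\|\Gamma\|^2.$$

v) If $(X,\mathcal F_t,U)$ is independent of the Brownian increments after $t$, then for $s>0$,
$$\mathbb E\big\|\mathbb E[X|\mathcal F_t,U]-\mathbb E[X|\mathcal F_t]\big\|^2\le\mathrm{mmse}(t)-\mathrm{mmse}(t+s)+\tfrac2sI(X;U|\mathcal F_t).$$

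vi) For $0<t_0\le t\le2$, we can write $h_y=\psi(\xi_y)$ with $\xi_y$ standard normal and $\psi$ increasing and $K$-Lipschitz. Here $K\ge1$ depends only on $p$ and $t_0$.

*Proof:* Parts i) and ii) follow from the chain rule. For iii), replace one output at a time, conditioning on all other observations. Part iv) is in [14], [15].

For v), iv) shows that the entropy drops by at least $\frac s2\mathrm{mmse}(t+s)$ over $[t,t+s]$. Given $U$, it drops by at most $\frac s2$ times the mean square error at time $t$ given $U$. The first drop exceeds the second by at most $I(X;U|\mathcal F_t)$.

For vi), rescale $h_y$ to a mixture of $\mathcal N(\pm L,1)$ with density $f$ and distribution function $F$. Let $\varphi,\Phi$ be the standard normal density and distribution function. We must bound $\varphi(\Phi^{-1}(F(z)))/f(z)$. For $z\le-L-1$, the Mills ratio bounds give
$$F(z)\le \frac{f(z)}{|z|-L},\qquad \varphi(\Phi^{-1}(F(z)))\le(1+|z|+L)F(z).$$
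The other tail is the same, and $f$ is bounded below in between. ∎

Let $\mathrm{err}_y(\tau,t)$ be the bit-MAP error probability at $y$ for $\mathcal C(\tau)$ on $W_t$, where $t>0$.

**Lemma 5.** Assume (S), and let $y,y'$ agree outside a given set of at most $k$ positions. Let $\Pi$ be the subcube through $y'$ that fixes these positions. Bit $y'$ of a word of $\mathcal C(\tau+2k)$ can be estimated from the outputs in $\Pi$ with error probability at most $\mathrm{err}_y(\tau,t)$. The error event depends only on $(h_z)_{z\in\Pi}$.

*Proof:* Use the bit-MAP rule of the restricted code. Ties have probability zero. By (S), a copy of this code, with $y$ in place of $y'$, is a subcode of $\mathcal C(\tau)$. Passing to a subcode amounts to revealing a coset, so it cannot increase the error. ∎

## III. Dimension and Equivocation Bounds Associated with the Kronecker Product

### A. Shortened Codes

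**Lemma 6.** Let $B\subseteq\Omega$.

i) Let $w_j(x)$ depend only on $x_j,\dots,x_n$. Suppose its average over $x_j\in S$ is at least $\mu_S(A_j)$, for all $S$ and all $x_{j+1},\dots,x_n$. If $y\ge0$ and $\sum_jw_j\le\tau-y$ on $B$, then
$$\dim\mathcal C(\tau)[B]\le e^{-y^2/(2n)}|B|.$$

ii) Suppose the factors are strictly balanced and their average score variance tends to $\sigma^2>0$. Then, uniformly in $B$,
$$\dim\mathcal C(\theta\sqrt n)[B]\le(Q(\theta/\sigma)+o(1))|B|.$$

*Proof:* Put $B^0=B$. Obtain $B^j$ from $B^{j-1}$ by replacing its intersection $S$ with each line in direction $j$ by $P_j(S)$. We claim that
$$\dim\mathcal C(\tau)[B]\le\Big|\Big\{z\in B^n:\sum_j\phi_j(z_j)\ge\tau\Big\}\Big|.\tag{4}$$
Expand a word supported in $B$ along the first factor as $\sum_i\mathbf a_i\otimes\mathbf c_i$, where $\mathbf c_i\in\mathcal C_{\{2,\dots,n\}}(\tau-\phi_1(i))$. If the terms before $i$ in the score order vanish, then every line on which $\mathbf c_i$ is nonzero has pivot $i$. Thus $\mathbf c_i$ is supported in $\{z:(i,z)\in B^1\}$. Summing over $i$ and using induction gives (4).

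For i), put $\lambda=y/n$ and
$$\Sigma_j=\sum_{z\in B^j}\exp\Big(\lambda\sum_{k\le j}\phi_k(z_k)+\lambda\sum_{k>j}w_k(z)\Big).$$
Hoeffding's lemma and Jensen's inequality, applied on each line, give $\Sigma_j\le e^{\lambda^2/2}\Sigma_{j-1}$. Hence (4) is at most $e^{-\lambda\tau}\Sigma_n\le e^{n\lambda^2/2-\lambda y}|B|$.

For ii), let $\tau=\theta\sqrt n$ and $g_n(s)=(1+e^{-(s-\tau+n^{1/3})/n^{1/4}})^{-1}$. Define $g_{j-1}(s)$ as the average of $g_j(s+\phi_j(i))$ over all $i$. Since $|g_j''|\le n^{-1/4}g_j'$,
$$g_j(s+a)=g_j(s)+(a+O(n^{-1/4}))g_j'(s),\qquad|a|\le1.$$
By strict balance, for large $n$ the average over any $P_j(S)$ is at most $g_{j-1}(s)$. Hence $\sum_{z\in B^j}g_j(\sum_{k\le j}\phi_k(z_k))$ is nonincreasing in $j$, and (4) is at most $|B|g_0(0)/g_n(\tau)$. Finally, $g_n(\tau)\to1$, and $g_0(0)\to Q(\theta/\sigma)$ by the central limit theorem. ∎

Divide the positions into a bounded number $g$ of *groups* of equal factors, with sizes $n_1,\dots,n_g\le n$. Let $\pi_k(x)$ be the empirical distribution of $x$ in group $k$, and put
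$$\Delta(x)=\sum_kn_kD(\pi_k(x)\|\text{uniform}),\qquad B_u=\{x:\Delta(x)\ge u\}.$$
The *orbit* of $x$ is obtained by permuting positions within groups. A point is *$u$-near* $x$ if it differs from $x$ in at most $u^{1/4}\sqrt{n_k}$ positions of each group $k$.

**Lemma 7.** The following hold as $u\to\infty$, uniformly in the group sizes and in $x$ with $\Delta(x)\le u$.

i) $|B_u|\le Ne^{-u+o(u)}$.

ii) If $y$ is $u$-near $x$, then $\Delta(y)\le\Delta(x)+o(u)$.

iii) At least $Ne^{-\Delta(x)-o(u)}$ points lie within Hamming distance $g\sqrt n/u$ of the orbit of $x$.

*Proof:* Consider a group with $m$ positions and $l$ letters. Agrawal [16] proved that $\mathbb Ee^{\lambda\Delta}\le(1-\lambda)^{1-l}$ for a uniform point and $0\le\lambda<1$. This gives i).

For ii), the two distributions differ by at most $u^{1/4}/\sqrt m$ in each entry. If $m\le u^{3/4}$, the whole contribution of the group is $o(u)$. If $u^{3/4}<m\le16l^2u$, use uniform continuity of the divergence. Otherwise Pinsker's inequality puts all entries within $2\sqrt{u/m}\le1/(2l)$ of $1/l$. The gradient along the simplex is then $O(\sqrt{u/m})$, so $\Delta$ changes by $O(u^{3/4})$.

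For iii), changing at most $\sqrt m/u$ occurrences of the most frequent letter produces at least $(\sqrt m/(ul))^{l-1}$ distributions. By Stirling's formula, each has probability at least a constant times $m^{-(l-1)/2}e^{-\Delta}$. Apply ii) and multiply over the groups. ∎

**Lemma 8.** Let $A$ be strictly balanced. There is $c>0$ such that, for the product $A^{\otimes m}$ viewed as one group and all $v\ge0$,
$$\dim\mathcal C(-c\sqrt{vm})[B_v]\le c^{-1}e^{-cv}|B_v|.$$

*Proof:* We may assume $l,m\ge2$. Since divergence is at most $\chi^2$-distance, each $x\in B_v$ has a letter of frequency at least $1/l+\delta$, where $\delta=l^{-2}\sqrt{v/m}$.

Split the positions into two halves. Discard the points for which some frequency in either half differs from the overall frequency by more than $\delta/4$. By Hoeffding's inequality for sampling without replacement, this removes a fraction $O(e^{-c'v})$ of each orbit. Each removed point costs at most one dimension.

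Let $a$ be the most frequent letter of the second half. At every remaining point, its frequency in the first half is at least $1/l+\delta/4$. Take $w_j=\kappa(1/l-\mathbf 1\{x_j=a\})$ on the first half and $w_j=0$ on the second, where $\kappa=\min_{S\ne[l]}|\mu_S|$. Then $\sum_jw_j\le-\kappa\lfloor m/2\rfloor\delta/4$, and Lemma 6 i) applies. ∎

### B. Equivocation of Order $o(N)$

Let $X$ be uniform on all words. Let $\mathcal G_{\tau,t}$ consist of the outputs of $W_t$ and the coset of $X$ modulo $\mathcal C(\tau)$. It increases in both parameters. Put $\Gamma(\tau,t)=\operatorname{Cov}(X|\mathcal G_{\tau,t})$. We omit $t$ when it is fixed.

A position $j$ splits $X$ into independent *slices* $X^a$, $a\in[l_j]$. Let $i(a)$ be the unique row outside $P_j([l_j]\setminus\{a\})$. Let $\mathcal A^a_\tau$ consist of the outputs of slice $a$ and the coset of $X^a$ modulo $\mathcal C_{[n]\setminus\{j\}}(\tau-\phi_j(i(a)))$.

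**Lemma 9.** We have $\mathcal A^a_\tau\subseteq\mathcal G_\tau$. After deleting at most $n^{1/3}$ factors, the remaining product satisfies, for all $j$ and $a$,
$$\int_0^1\!\!\int_{\mathbb R}I(X^a;\mathcal G_{\tau,t}\mid\mathcal A^a_{\tau,t})\,d\tau\,dt\le n^{-1/6}N,\tag{5}$$
where $N$ is the length of that product.

*Proof:* Put $e_T(\tau)=H_t(\mathcal C_T(\tau))/|\Omega_T|$. Take $j\in T$ and order the slices as $a_1=a,a_2,\dots,a_l$. Choose $\mathbf b_k$ supported in $\{a_k,\dots,a_l\}$ whose pivot $i_k$ is outside $P_j(\{a_{k+1},\dots,a_l\})$. These vectors form a triangular basis with distinct pivots.

Hence a word of $\mathcal C_T(\tau)$ that vanishes on the first $k-1$ slices has its $k$th slice in $\mathcal C_{T\setminus\{j\}}(\tau-\phi_j(i_k))$. The case $k=1$ is the stated inclusion. Apply the chain rule and keep the loss in its first term. For the product over $T$, this gives
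$$\frac{I(X^a;\mathcal G_\tau|\mathcal A^a_\tau)}{|\Omega_T|}\le\frac1l\sum_ie_{T\setminus\{j\}}(\tau-\phi_j(i))-e_T(\tau).$$
The scores sum to zero, so the right side integrates to $\iint(e_{T\setminus\{j\}}-e_T)\,d\tau\,dt$.

Starting from $T=[n]$, delete a position whenever this integral exceeds $n^{-1/6}$. After $k\ge1$ deletions, $\iint(e_T-e_{[n]})>kn^{-1/6}$. On the other hand, $\mathcal C(\tau)$ and $\mathbb F_2^{\Omega_{T^c}}\otimes\mathcal C_T(\tau)$ are spanned by subsets of the same rows. Lemma 4 i) gives
$$\int|e_T-e_{[n]}|\,d\tau\le\mathbb E\Big|\sum_{j\notin T}\phi_j\Big|\le\sqrt k,$$
where the expectation is over a uniform row. Thus $k<n^{1/3}$. ∎

The next lemma says that covariances between distinct bits cannot be predicted from earlier information.

**Lemma 10.** Assume (5). Let $\zeta$ be a $\mathcal G_{\tau_0,t_0}$-measurable matrix with zero diagonal. Let $\mathcal I\subseteq[\tau_0+2,\infty)$ be a bounded interval, and let $\mathcal J\subseteq[t_0+\eta,1]$ be an interval of length $\eta$. Then
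$$\Big|\iint_{\mathcal I\times\mathcal J}\mathbb E\langle\zeta,\Gamma(\tau,t)\rangle\,d\tau\,dt\Big|=O\Big(n^{1/2-1/24}\sqrt{N\,\mathbb E\|\zeta\|^2}\Big).$$

*Proof:* Split the entries $(x,y)$ of $\zeta$ according to the first position $j$ at which $x,y$ differ, and the letters $a=x_j$, $b=y_j$. There are $O(n)$ pieces. By Cauchy–Schwarz, it suffices to prove the bound without the factor $n^{1/2}$ for one piece, which we again call $\zeta$.

Fix $t\in\mathcal J$ and $\tau_1\in[\min\mathcal I,\min\mathcal I+2)$. Let $\tau_k=\tau_1+2(k-1)$ run through $\mathcal I$. Write $\mathcal A_k=\mathcal A^a_{\tau_k}$ and $\mathcal H_k=\bigvee_d\mathcal A^d_{\tau_k}$. By (3) and Lemma 9,
$$\mathcal H_k\subseteq\mathcal G_{\tau_k}\subseteq\mathcal H_{k+1},$$
and $\zeta$ is $\mathcal H_1$-measurable. Put
$$v_k^d=\mathbb E[X^d|\mathcal H_{k+1}]-\mathbb E[X^d|\mathcal H_k],\qquad\bar v_k^d=\mathbb E[v_k^d|\mathcal G_{\tau_k}].$$
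The slices are independent given $\mathcal H_k$. The law of total covariance therefore gives
$$\mathbb E\langle\zeta,\Gamma(\tau_k)\rangle=-\mathbb E\langle\bar v_k^a,\zeta\bar v_k^b\rangle.\tag{6}$$

We turn the right side into side information about slice $a$. Let $\omega$ be the input and output of that slice. Independently for each $k$ given $\omega$, draw fresh copies of the other slices and then resample the whole system conditionally on $\mathcal G_{\tau_k}$. Let $U_k$ consist of the resampled slices other than $a$. Let $w_k$ be $\zeta v_k^b$ evaluated on the resampled system.

The resampled system has the original law and the same data $\mathcal A_k$. Hence $U_k$ is independent of $\mathcal A_k$, and $w_k$ is a function of $(\mathcal A_1,U_k)$. For $U=(U_k)_k$, conditional independence and data processing give
$$I(X^a;U|\mathcal A_1)\le\sum_kI(\omega;U_k)\le\sum_kI(X^a;\mathcal G_{\tau_k}|\mathcal A_k).\tag{7}$$

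The $w_k$ are orthogonal. Indeed, they are independent given $\omega$, the vector $\mathbb E[w_k|\omega]=\mathbb E[\zeta\bar v_k^b|\omega]$ is $\mathcal A_{k+1}$-measurable, and $\mathbb E[w_k|\mathcal A_k]=0$. For $w=\sum_kw_k$, it follows that
$$\mathbb E\|w\|^2=\sum_k\mathbb E\|\zeta v_k^b\|^2\le\mathbb E\|\zeta(X^b-\mathbb E[X^b|\mathcal H_1])\|^2\le\frac{\mathbb E\|\zeta\|^2}{\eta}.$$
The last step compares the conditional mean with the Gaussian observation over $[t_0,t]$, divided by $t-t_0$.

By construction, $\mathbb E\langle X^a-\mathbb E[X^a|\mathcal A_1],w_k\rangle=\mathbb E\langle\bar v_k^a,\zeta\bar v_k^b\rangle$. So the sum of (6) over $k$ has absolute value at most $(\chi\,\mathbb E\|\zeta\|^2/\eta)^{1/2}$, where
$$\chi=\mathbb E\big\|\mathbb E[X^a|\mathcal A_1,U]-\mathbb E[X^a|\mathcal A_1]\big\|^2.$$
Lemma 4 v), (7) and (5) give $\iint\chi\,d\tau_1dt\le2sN+2n^{-1/6}N/s$. Take $s=n^{-1/12}$ and apply Cauchy–Schwarz on the range of $(\tau_1,t)$, which has area $2\eta$. ∎

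**Lemma 11.** Under the assumptions of Lemma 6 ii), suppose $Q(\theta/\sigma)<I_p$. Then $H_t(\mathcal C(\theta\sqrt n))=o(N)$ for every $t>0$.

*Proof:* Choose $0<\varepsilon<\min(t,1)/4$ with $Q((\theta-4\varepsilon)/\sigma)<I_p$. Put $\tau(s)=(\theta-4\varepsilon+s)\sqrt n$, and delete factors as in Lemma 9. By (3), it suffices to show that every subsequence has a further subsequence on which $H(X|\mathcal G_{\tau(t_*),t_*})=o(N)$ for some $t_*\in(\varepsilon,2\varepsilon)$.

The functions $s\mapsto\mathbb E\operatorname{tr}\Gamma(\tau(s),s)/N$ are monotone and bounded. Pass to a subsequence on which they converge pointwise, and let $t_*$ be a continuity point of the limit. Denote the decrease of the limit on $[t_*,t_*+\rho]$ by $\delta(\rho)$.

For small $\rho$ and an integer $m$, put $\eta=\rho/(2m)$ and $\mathcal J_i=t_*+[(2i-1)\eta,2i\eta]$, for $i\in[m]$. Let $\bar\Gamma_i$ be the off-diagonal part of $\Gamma$ averaged over the box $\tau(\mathcal J_i)\times\mathcal J_i$. Lemma 4 iv) and telescoping give $\sum_i\mathbb E\|\bar\Gamma_i\|^2\le N/\eta$. Lemma 10 gives $\mathbb E\langle\bar\Gamma_i,\bar\Gamma_{i'}\rangle=o(N)$ for $i<i'$. Hence
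$$\mathbb E\Big\|\frac1m\sum_i\bar\Gamma_i\Big\|^2\le\frac{2N}{m\rho}+o(N).\tag{8}$$

The variable $f_x=X_x\mathbb E[X_x|\mathcal G]$ is a function of $h$, with $\partial f_x/\partial h_y=X_xX_y\Gamma_{xy}$. Let $f_x^*$ and $h^*$ denote values at $(\tau(t_*),t_*)$. Average $f_x$ over the $m$ boxes and over the noise after $t_*$, and call the result $\bar f_x(h^*)$. Then $\sum_x\mathbb E(\bar f_x-f_x^*)^2\le(\delta(\rho)+o(1))N$.

Apply the Gaussian Poincaré inequality to $\bar f_x$ in the variables $h_y^*$, $y\ne x$, using Lemma 4 vi) and (8). We obtain
$$\frac1N\sum_x\mathbb E\operatorname{Var}(f_x^*|h_x^*)\le2\delta(\rho)+\frac{4K^2}{m\rho}+o(1).$$
Letting $m\to\infty$ and then $\rho\to0$ shows that the left side is $o(1)$.

Define $r_x$ as $f_x^*$, but without the observation at $x$. It is independent of $h_x^*$, and $\mathbb Er_x=\mathbb Er_x^2=:q_x$. We have
$$f_x^*=\frac{r_x+\tanh h_x^*}{1+r_x\tanh h_x^*},\qquad\frac{\partial f_x^*}{\partial r_x}\ge\frac{1-\tanh^2h_x^*}{4}.\tag{9}$$
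Thus $\sum_xq_x(1-q_x)=\sum_x\operatorname{Var}r_x=o(N)$. For $B=\{x:q_x\le1/2\}$, this gives $\sum_Bq_x=o(N)$ and $H(X_{B^c}|\mathcal G)=o(N)$.

By Lemma 4 v) and the choice of $t_*$, revealing $X_{B^c}$ changes the posterior mean by $o(N)$ in mean square. By (9), the corresponding numbers $\tilde q_x$ for the code $\mathcal C(\tau(t_*))[B]$ also have sum $o(N)$. For this code, in bits,
$$\dim\mathcal C(\tau(t_*))[B]\ge\sum_{x\in B}I(X_x;Y_x|Y_{B\setminus\{x\}})\ge\sum_{x\in B}(I_p-\tilde q_x).$$
The last step uses $1-h_2((1-r)/2)\le r^2$, and is trivial for a constant bit. Lemma 6 ii) now forces $|B|=o(N)$. Hence $H(X|\mathcal G)=o(N)$. ∎

### C. Negligible Equivocation

In this subsection, $\mathcal C(\tau)$ is any decreasing family of codes that satisfies (S) and is invariant under permutations within groups.

We use standard facts about the Ornstein–Uhlenbeck semigroup $T_\epsilon$ [17]. For a density $G$ with respect to Gaussian measure, put $\operatorname{Ent}G=\mathbb EG\ln G$ and $\operatorname{Fi}G=\mathbb E\|\nabla G\|^2/G$. Then $\nabla T_\epsilon=e^{-\epsilon}T_\epsilon\nabla$, and the de Bruijn identity and the logarithmic Sobolev inequality give
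$$\operatorname{Ent}G-\epsilon\operatorname{Fi}G\le\operatorname{Ent}T_\epsilon G\le\tfrac12\operatorname{Fi}T_\epsilon G.\tag{10}$$
Hypercontractivity states that $\|T_\epsilon f\|_{1+e^{2\epsilon}}\le\|f\|_2$.

**Lemma 12.** Fix $\gamma,t_0>0$, and let $u$ be sufficiently large. Put
$$s=u^{-1/20},\quad r=u^{-3},\quad k=\lceil u^{1/5}\rceil,\quad k'=\sum_i\lceil u^{-1/5}\sqrt{n_i}\rceil.$$
Let $t_0\le t\le2-s$. Suppose $\mathrm{err}_y(\tau,t)\le e^{-\gamma u}$ for every $y$ that is $u$-near $x$. Send $\mathcal C(\tau+2k+2k')$ over $W_{t+s}$, and also reveal each bit independently with probability $r$. Then the Bhattacharyya parameter of bit $x$, given all observations, is at most $e^{-3u}$.

*Proof:* Suppose not.

*Step 1) A tilted law.* A fixed revealed set amounts to shortening the code. Let $Z$ be the resulting Bhattacharyya parameter. If $Z>0$, identify words with their supports, write $h(\mathbf c)=\sum_{y\in\mathbf c}h_y$, and put
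$$F=\frac1Z\left(\frac{\sum_{\mathbf c\ni x}e^{-2h(\mathbf c)}}{\sum_{\mathbf c\not\ni x}e^{-2h(\mathbf c)}}\right)^{1/2}.$$
Then $\mathbb EF=1$ and $\mathbb EF^2=Z^{-2}$. Let $\nu$ be the law of $(X,Y)$ tilted by $F$. Under $\nu$, the bit $X_x$ is uniform given $Y$, and the law of $X$ given $(X_x,Y)$ is unchanged. Let $X^*$ be an independent copy of $X$ given $Y$ under $\nu$, and let $\mathcal D$ be the set on which they differ.

Let $p_y^0$ and $p_y^1$ be the probabilities of $y\in\mathcal D$ given $h$ and, respectively, $x\notin\mathcal D$ and $x\in\mathcal D$. Put
$$a_y=|p_y^1-p_y^0|,\qquad q_y=\tfrac12(p_y^0+p_y^1),\qquad\alpha_y=\frac{a_y}{q_y}\mathbf 1\{y\in\mathcal D\},$$
with $0/0=0$. Then $|\partial\ln F/\partial h_y|=a_y$, $\mathbb E[\alpha|h]=a$, and $\alpha_y\le2$.

By Itô's formula, $-dZ/dt=\frac12Z\,\mathbb E_\nu\|a\|^2$. Revealing $y$ reduces $Z$ by at least
$$\tfrac12Z\,\mathbb E_\nu\Big(\sqrt{p_y^1}-\sqrt{p_y^0}\Big)^2\ge\tfrac18Z\,\mathbb E_\nu\alpha_y^2.$$
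Let $\bar Z(z)$ be the average of $Z$ at time $t+zs$ with reveal probability $zr$. Since $\bar Z(1)>e^{-3u}$, some $z\in(0,1)$ has $-\bar Z'(z)\le3u\bar Z(z)$. By averaging, some revealed set satisfies
$$Z\big(\tfrac s2\mathbb E_\nu\|a\|^2+\tfrac r8\mathbb E_\nu\|\alpha\|^2\big)+e^{-3u}\le(3u+1)Z.$$
Fix this $z$ and this set. Then
$$\mathbb EF^2\le e^{8u},\qquad\mathbb E_\nu\|a\|^2\le8u/s,\qquad\mathbb E_\nu\|\alpha\|^2\le32u^4.\tag{11}$$

*Step 2) Near points rarely lie in $\mathcal D$ together.* Let $S$ consist of $k$ points that are $u$-near $x$. Some set of at most $k$ positions separates them into disjoint subcubes. Lemma 5 gives estimates of these bits whose errors are independent under the untilted law. If $S\subseteq\mathcal D$, at least half of the estimates are wrong for $X$, or at least half are wrong for $X^*$. Exchangeability and Cauchy–Schwarz give
$$\nu(S\subseteq\mathcal D)\le2e^{4u}(2^ke^{-\gamma uk/2})^{1/2}\le e^{-\gamma uk/5}.\tag{12}$$

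*Step 3) Removing the other points.* Choose $\lceil u^{-1/5}\sqrt{n_i}\rceil$ independent uniform positions in each group $i$. Let $\Pi$ be the subcube through $x$ that fixes them. A point that is not $u$-near $x$ lies in $\Pi$ with probability at most $\exp(-u^{1/20})$. By (11), we can fix $\Pi$ so that
$$\sum_{y\in\Pi\text{ not near}}\mathbb E_\nu a_y^2\le u^{-4}.\tag{13}$$

*Step 4) A lower bound on an overlap.* Use the Gaussian variables $\xi$ of Lemma 4 vi), and let $G=\mathbb E[F|\xi_\Pi]$. The estimate of $X_x$ from $\Pi$ fails with probability at most $e^{-\gamma u}$, but with $\nu$-probability $1/2$. Hence $\operatorname{Ent}G\ge\gamma u/2-1$. Also $\operatorname{Fi}G\le\operatorname{Fi}F\le8K^2u/s$.

Let $\epsilon=u^{-1/10}$, and let $\xi'$ be obtained from $\xi$ by running the Ornstein–Uhlenbeck process for time $\epsilon$. Put $b=\nabla\ln T_\epsilon G(\xi')$. This vector is supported in $\Pi$, and $|b_y|\le K$. By (10),
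$$\gamma u/2\le\operatorname{Fi}T_\epsilon G=e^{-\epsilon}\mathbb E_\nu\langle\nabla\ln F,b\rangle\le K\,\mathbb E_\nu\sum_ya_y|b_y|.\tag{14}$$

The vector $\sqrt{e^{2\epsilon}-1}\,b$ is the mean of a tilted standard Gaussian whose density has second moment $T_\epsilon G^2/(T_\epsilon G)^2$. The squared norm of such a mean is at most twice the relative entropy. Thus $\epsilon\|b\|^2\le\ln(T_\epsilon G^2/(T_\epsilon G)^2)$, and
$$\mathbb E_\nu e^{\epsilon\|b\|^2/2}\le\mathbb E\sqrt{T_\epsilon G^2}\le e^{4u}.$$
In particular, $\mathbb E_\nu\|b\|^4\le u^4$. Let $\Lambda=\sum_{y\text{ near}}\alpha_y|b_y|$. Then (13) and (14) give
$$K\,\mathbb E_\nu\Lambda\ge\gamma u/2-1.\tag{15}$$

*Step 5) An upper bound.* Let $\mathcal E$ be the event that $F\le e^{9u}$ and $\|\alpha\|,\|b\|\le u^{20}$. Markov's inequality gives $\nu(\mathcal E^c)\le u^{-35}$.

Each term of $\Lambda$ is at most $2K$. So $\Lambda\ge4Kk$ implies $\sum_S\prod_{y\in S}\alpha_y|b_y|\ge1$, where $S$ ranges over the sets of Step 2. Put
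$$\alpha_S=\mathbf 1\{\|\alpha\|\le u^{20}\}\prod_{y\in S}\alpha_y,$$
and define $b_S$ from $|b|$ in the same way. Let $1/\rho=1/2-1/(1+e^{2\epsilon})$, which is at least $\epsilon/4$. Take norms under the untilted law, keeping the conditional law of $\mathcal D$ given $h$. Hölder's inequality, hypercontractivity and (12) give
$$\begin{aligned}\nu(\mathcal E,\ \Lambda\ge4Kk)&\le\sum_S\big\|F\,\mathbf 1\{F\le e^{9u},S\subseteq\mathcal D\}\big\|_\rho\,\|\alpha_S\|_2\,\|b_S\|_2\\&\le e^{9u}e^{-\gamma uk\epsilon/20}u^{40k}\le e^{-u}.\end{aligned}$$
Here we used $\sum_S\alpha_S^2\le u^{40k}$ and $\sum_Sb_S^2\le u^{40k}$.

Therefore $\nu(\Lambda\ge4Kk)\le u^{-32}$. Since $\Lambda\le\|\alpha\|\|b\|$, Hölder's inequality with exponents $2,4,4$ gives $\mathbb E_\nu\Lambda\le4Kk+6u^{-5}$. This contradicts (15). ∎

**Lemma 13.** Fix $\theta$, $t\in(0,1)$ and $c>0$. Suppose that $H_t(\mathcal C(\theta\sqrt n))=o(N)$ and that, for all $u\ge0$,
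$$H_t(\mathcal C(\theta\sqrt n)[B_u])\le c^{-1}e^{-cu}|B_u|+\delta_n,\tag{16}$$
where $\delta_n$ is negligible. Then $H_{t+\varepsilon}(\mathcal C((\theta+\varepsilon)\sqrt n))$ is negligible for every $\varepsilon\in(0,1)$.

*Proof:* Choose $\gamma>0$ with $(1+c)(1-3\gamma)>1+2\gamma$, and fix $M$. Suppose that $H_{t'}(\mathcal C(\tau))\le Ne^{-u}$, where $\tau\ge\theta\sqrt n$, $t'\ge t$ and $u_0\le u\le Mn$. Use the parameters of Lemma 12.

By Lemma 4 iv), the bit error probabilities at time $t'+s$ sum to at most $Ne^{-u}/s$. Let $\Delta(y)\le(1-2\gamma)u$. By Lemma 7 iii) and symmetry, some point within distance $g\sqrt n/u$ of $y$ has error probability at most $e^{-\gamma u}$. Lemma 5 gives
$$\mathrm{err}_y(\tau+2g\sqrt n/u,\ t'+s)\le e^{-\gamma u}.$$
By Lemma 7 ii), Lemma 12 now applies to every $x\notin B_{(1-3\gamma)u}$. The entropy of a bit is at most its Bhattacharyya parameter. By (16) and Lemma 7 i), the resulting equivocation, with reveals, is at most
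$$Ne^{-3u}+Ne^{-(1+2\gamma)u}+\delta_n.$$

Next we remove the reveals. For a bit with prior $\pi\le1/2$, they give information at most $r\pi\ln(e/\pi)$. A Gaussian observation of duration $s$ gives at least $c's\pi$, by concavity in $\pi$. The former exceeds the latter by at most $re^{-c's/r}\le e^{-3u}$. By Lemma 4 iii), for large $n$,
$$H_{t'+3s}\big(\mathcal C(\tau+2g\sqrt n/u+2k+2k')\big)\le Ne^{-(1+\gamma)u}.$$

Start from a large constant $u_0$, which the first hypothesis permits, and iterate until $u>Mn$. Since $u$ grows geometrically, time increases by $O(u_0^{-1/20})$ in total, and $\tau$ by $O(u_0^{-1/5}\sqrt n)+o(\sqrt n)$. These are below $\varepsilon$ and $\varepsilon\sqrt n$ when $u_0$ is large. Since $N=e^{O(n)}$ and $M$ is arbitrary, the lemma follows. ∎

## IV. Main Results

We begin with products of strictly balanced matrices. The factors may occur in any proportions.

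**Theorem 14.** Let the factors be strictly balanced matrices from a fixed finite family, with average score variance tending to $\sigma^2>0$. If $Q(\theta/\sigma)<I_p$, then $H_t(\mathcal C(\theta\sqrt n))$ is negligible for every $t>0$.

*Proof:* Group equal factors. Passing to a subsequence, assume that $n_1\ge\dots\ge n_g\ge1$, that each $n_k/n$ converges, and that exactly the first $g_0$ limits are positive. Write $\Phi_k$ for the score contributed by group $k$.

For $g_0\le m\le g$, let $\mathcal C^m(\tau)$ be spanned by those rows of the product of the first $m$ groups that satisfy
$$\max_{g_0\le k\le m}(\Phi_1+\dots+\Phi_k)\ge\tau.\tag{17}$$
This family is a sum of families satisfying (S), so it satisfies (S). Since $\mathcal C(\tau)\subseteq\mathcal C^g(\tau)$, it suffices to prove the assertion for $\mathcal C^m$ by induction on $m$. The conditions on $\theta$ and $t$ are open, so we need only check the hypotheses of Lemma 13.

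The groups after $g_0$ have score $o(\sqrt n)$ in probability. Thus $\mathcal C^m(\theta\sqrt n)$ contains a direct sum of copies of $\mathcal C^{g_0}(\theta\sqrt n)$ with codimension $o(N)$. Lemma 11 gives the first hypothesis.

Any two chains of subspaces have a common adapted basis. In each group, choose a basis adapted both to the codes $\mathcal C(\tau)$ and to the spaces of words supported in the sets $B_v$. Assign to a basis vector the largest $\tau$ and the largest $v$ whose spaces contain it, and call them $\Phi_k$ and $\Delta_k$. The tensor products with $\sum_k\Delta_k\ge u$ form a basis of the words supported in $B_u$. Those that also satisfy (17) form a basis of $\mathcal C^m(\tau)[B_u]$.

Let $c$ be a constant valid in Lemma 8 for all factors, and let $\eta>0$ be small. Call one of these $|B_u|$ products *exceptional* if, for some $k$, either

- $\Phi_k>\eta\sqrt{un_k}$, or
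- $\Delta_k\ge u/g$ and $\Phi_k>-c\sqrt{un_k/g}$.

Once the other groups are fixed, the constraint on $\Delta_k$ has the form $\Delta_k\ge v$. Lemma 6 i) with $w_j=0$ bounds the first kind, and Lemma 8 bounds the second. Hence there are $O(e^{-c'u})|B_u|$ exceptional products, for some $c'>0$.

Every other product has a group $k$ with $\Phi_k\le-c\sqrt{un_k/g}$. There are two cases.

*Case 1) $k\le g_0$:* For small $\eta$ and large $u$, every sum in (17) is below $\theta\sqrt n$. The product is not in the code.

*Case 2) $k>g_0$:* The later groups are no larger than group $k$, so $\Phi_k+\dots+\Phi_m<0$. If (17) holds, it therefore holds with $m-1$ in place of $m$. The product lies in a direct sum of copies of $\mathcal C^{m-1}(\theta\sqrt n)$, whose equivocation is negligible by induction.

Lemma 4 i) now gives (16) for large $u$. For bounded $u$ it holds after decreasing the constant. ∎

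Let $A$ be an $l\times l$ polarizing matrix with the scores (1), and put $\sigma=\sigma_{[l]}$. The expansion of a unit vector contains a row of partial distance one. Thus every nonempty $P(S)$ contains a row of score $-E(A)$. In particular, $\mu_S\ge0$ implies $|S|\ge2$ and $\sigma_S>0$.

**Definition 15.** For $0<R<1$, put $I^*(A,R)=1$ if $A$ is not balanced. Otherwise put
$$I^*(A,R)=\max_{S\text{ tight}}Q\Big(\frac{\sigma}{\sigma_S}Q^{-1}(R)\Big).$$

Let $\mathcal R_n$ be spanned by the $(R+o(1))N$ rows of $A^{\otimes n}$ with the largest partial distances, with ties broken arbitrarily. Let $d_n$ be the smallest of these partial distances. The minimum distance of $\mathcal R_n$ is at least $d_n$. Theorem 2 and the central limit theorem give
$$\log_ld_n=nE(A)+\sigma Q^{-1}(R)\sqrt n+o(\sqrt n).\tag{18}$$

**Theorem 16.** Let $A$ be a binary polarizing matrix, let $0<R<1$, and let $W$ be a BMS channel. Let $P_n$ be the block-MAP error probability of $\mathcal R_n$ on $W$.

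i) If $I(W)>I^*(A,R)$, then $P_n\le e^{-cd_n}$ for all large $n$. The constant $c>0$ and the range of $n$ depend on $W$ only through $I(W)$.

ii) If $I(W)<I^*(A,R)$, then $P_n\to1$.

*Proof:* For ii), take a basis with distinct pivots of the vectors supported in $S$. Counting their tensor products shows that $\mathcal R_n[S^n]$, as a code of length $|S|^n$, has limiting rate one if $\mu_S>0$. If $\mu_S=0$, its limiting rate is $Q(\sigma Q^{-1}(R)/\sigma_S)$. Choose $S$ for which this rate is $I^*$, reveal all bits outside $S^n$, and apply the strong converse of channel coding.

For i), the matrix $A$ is balanced. Choose $0<p_2<p_1<p<1/2$ with $I^*<I_p$ and $I_{p_2}\le I(W)$. Choose $\theta<\sigma Q^{-1}(R)$ such that $Q(\theta/\sigma_S)<I_p$ for all tight $S$.

*Step 1) Triangular form.* Count the empty set as tight. The function (2) is supermodular in $S$. Integrating it over $\tau\in[-1,1]$ shows that $|S|\mu_S$ is supermodular. By balance, unions and intersections of tight sets are tight, and (2) is modular on tight sets for almost all $\tau$. Hence $|S|\sigma_S^2$ is modular on tight sets as well.

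Take a maximal chain $\emptyset=S_0\subset\dots\subset S_g=[l]$ of tight sets, and put $L_k=S_k\setminus S_{k-1}$. Replace each row $i\in P(S_k)\setminus P(S_{k-1})$ by a vector supported in $S_k$ with pivot $i$. The codes $\mathcal C(\tau)$ are unchanged, and the matrix becomes block triangular, with diagonal blocks $A^{(k)}$ on the columns $L_k$.

In $A^{(k)}$, the pivot set of $S\subseteq L_k$ is $P(S_{k-1}\cup S)\setminus P(S_{k-1})$. By maximality of the chain, $A^{(k)}$ is strictly balanced.

For $a\in L_k$, let $v(a)$ be the score variance of $A^{(k)}$. If $S$ is tight, then $S_{k-1}\cup(S\cap S_k)$ is tight, so it equals $S_{k-1}$ or $S_k$. Applying modularity along the sets $S\cap S_k$ gives
$$\sum_{a\in S}v(a)=|S|\sigma_S^2.\tag{19}$$

*Step 2) Shortened codes.* Let $[\sigma_-^2,\sigma_+^2]$ be the smallest interval containing $\sigma_S^2$ for all nonempty tight $S$. The *cells* $L_{k_1}\times\dots\times L_{k_n}$ partition $\Omega$. Each carries the code of $A^{(k_1)}\otimes\cdots\otimes A^{(k_n)}$ at level $\theta\sqrt n$.

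Call a cell *good* if its average of $v$ is within $3\varepsilon$ of $[\sigma_-^2,\sigma_+^2]$. For small $\varepsilon$, Theorem 14 makes the equivocation of good cells negligible. This holds uniformly, as one sees by taking the worst good cell for each $n$ and passing to subsequences.

Regard all $n$ positions as one group. Discard from $B_u$ the points whose two halves have averages of $v$ differing by more than $\varepsilon$. By Hoeffding's inequality, this costs $O(e^{-c'n})|B_u|$ dimensions. Partition the remaining points into *pieces* according to the labels $k_j$ in the second half.

Order the pieces in decreasing lexicographic order. By triangularity, Lemma 4 ii) bounds the equivocation by a sum over pieces. The code of a piece has factors $A$ in the first half and $A^{(k_j)}$ in the second, and is shortened to the piece. Let $\bar v$ be its average of $v$ over the second half.

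If $\bar v$ is within $2\varepsilon$ of the interval, the piece meets only good cells. A second use of Lemma 4 ii) shows that its equivocation is negligible.

If $\bar v>\sigma_+^2+2\varepsilon$, take $w_j=\kappa(\sigma_+^2-v(x_j))$ on the first half and $w_j=0$ on the second. For small $\kappa>0$, these functions satisfy the condition of Lemma 6 i). This follows from (19) for tight sets and from $\mu_S<0$ for the others. On the piece, $\sum_jw_j\le-\kappa\varepsilon\lfloor n/2\rfloor$. The dimension is therefore at most $e^{-c'n}$ times the size of the piece. If $\bar v<\sigma_-^2-2\varepsilon$, use $w_j=\kappa(v(x_j)-\sigma_-^2)$ instead.

Summing over the pieces gives
$$H_t(\mathcal C(\theta\sqrt n)[B_u])\le O(e^{-c'n})|B_u|+\delta_n,$$
with $\delta_n$ negligible. Since $B_0=\Omega$, and $B_u$ is empty for $u>n\ln l$, both hypotheses of Lemma 13 hold. By (18), $H_t(\mathcal R_n)$ is negligible for every $t>0$.

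*Step 3) From $W_t$ to $W$.* BSC$(p)$ is degraded from BSC$(p_1)$. The difference of their mutual informations is therefore concave in the prior $\pi$, and so is at least a positive constant times $\pi(1-\pi)$. The Gaussian observation adds at most $2t\pi(1-\pi)$. For small $t$, Lemma 4 iii) shows that the equivocation on BSC$(p_1)$ is negligible. The block-MAP error probability is at most the equivocation, so it tends to zero there.

Tillich and Zémor [18] proved the following. If a linear code of minimum distance $d$ has block error probability at most $1/2$ on BSC$(p_1)$, then on BSC$(p_2)$ this probability is at most
$$Q\Big(\sqrt d\,\big(\sqrt{-\ln(1-p_1)}-\sqrt{-\ln(1-p_2)}\big)\Big).$$
Since $d_n/\ln N\to\infty$, Fano's inequality bounds the equivocation on BSC$(p_2)$ by $e^{-cd_n}$.

Finally, we use a known comparison [19]. The channel $W$ is a mixture of BSCs whose crossover probability is known to the receiver. By the convexity in Mrs. Gerber's lemma [20], it gives at least as much information as BSC$(p_2)$ for every prior. Lemma 4 iii) gives $P_n\le H(X|Y)\le e^{-cd_n}$. ∎

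**Remark.** The proof is unchanged if the $D_{A,i}$ are replaced throughout by numbers $1\le D_i\le D_{A,i}$ that are not all equal to one.

**Corollary 17.** We have $I^*(A,R)=R$ for all $R$ if and only if $A$ is balanced and $\sigma_S=\sigma$ for every tight $S$. This holds if $A$ is strictly balanced. It also holds if the codes $V(\tau)$ have a common transitive group of automorphisms.

*Proof:* The first two statements follow from Definition 15. In the transitive case, averaging over the images of an information set gives $\dim V(\tau)[S]\le|S|\dim V(\tau)/l$. By (2), the scores on $P(S)$ are stochastically dominated by the scores on all rows. Thus $\mu_S\le0$, and equality forces the two distributions to coincide. ∎

**Corollary 18.** Suppose each row of $A$ has Hamming weight equal to its partial distance. If $I^*(A,R)<I(W)<1$, then $-\ln P_n=\Theta(d_n)$, with $d_n$ as in (18).

*Proof:* The code contains a word of weight $d_n$. Distinguishing two words at this distance fails with probability at least $Z(W)^{2d_n}/4$, where $Z(W)>0$ is the Bhattacharyya parameter. Theorem 16 gives the other bound. ∎

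For polar codes under successive cancellation decoding, the analogue of (18) has $Q^{-1}(R/I(W))$ in place of $Q^{-1}(R)$ [21]. Whenever $I^*<I(W)<1$, the MAP-decoded code $\mathcal R_n$ therefore has the smaller error probability for large $n$.

## V. Design Examples

The matrices $G_2$, $G_{3,L}$ and $G_{3,H}$ are those used in [4]. Table I lists them together with three others.

**Table I.** Exponents and block error thresholds.

| Matrix | Rows | Partial distances | Exponent | $I^*(A,R)$ |
|---|---|---|---|---|
| $G_2$ | 10, 11 | 1, 2 | 0.500 | $R$ |
| $G_{3,L}$ | 100, 101, 111 | 1, 1, 3 | 0.333 | $R$ |
| $G_{3,H}$ | 100, 110, 011 | 1, 2, 2 | 0.421 | $R$ |
| $G_{3,U}$ | 100, 010, 011 | 1, 1, 2 | 0.210 | $1$ |
| $G_4$ | 1000, 0010, 1100, 0111 | 1, 1, 2, 3 | 0.323 | $R$ |
| $G_5$ | 10000, 10001, 11000, 10100, 11110 | 1, 2, 2, 2, 4 | 0.431 | $\max\{R,\,Q(\sqrt{4/5}\,Q^{-1}(R))\}$ |

For the first three matrices, the only nontrivial $V(\tau)$ is a repetition code or an even-weight code, so Corollary 17 applies. For any size $l$, these two choices give the dual Berman codes and the Berman codes of [9]. Both families therefore achieve capacity on all BMS channels under block-MAP decoding.

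The matrix $G_{3,U}$ is not balanced, because of $S=\{2,3\}$. Its codes fail on every noisy BMS channel at every fixed rate.

For $G_4$, the only vectors whose pivot has partial distance above one are 1100, 1011 and 0111. A proper set of columns supports at most one of them. Since $\max(2^{1/2},3^{1/3})<6^{1/4}$, this matrix is strictly balanced, although its codes $V(\tau)$ have no common transitive group.

The matrix $G_5$ is balanced. Its only proper tight set is $S=\{1,2,3,4\}$, where the pivots have partial distances $1,2,2,4$ and $\sigma^2/\sigma_S^2=4/5$. Its codes achieve capacity exactly when $R\ge1/2$. At rate $1/4$ the threshold is about $0.273$. Thus $G_5$ has a higher exponent than $G_{3,H}$ but a worse threshold at low rates, and the exponent alone is not a sufficient design criterion for this rule.

Exponents close to one are also attainable. Let $l=2^m$, and let the last rows of $A$ span the nested extended BCH codes. These have a common transitive group, and the one with designed distance $2e+2$ has redundancy at most $me+1$. Put $D_1=1$. For $i\ge2$, let $D_i$ be the largest designed distance among these codes that contain row $i$. Then $D_i\ge i/m$, so $\frac1l\sum_i\log_lD_i\to1$. By the Remark and Corollary 17, for every $\varepsilon>0$ one fixed matrix gives channel-independent codes of minimum distance at least $N^{1-\varepsilon}$. For large $n$, their block-MAP error probability is at most $\exp(-N^{1-\varepsilon})$ on every BMS channel of a given capacity above $R$.

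## VI. Conclusions

For codes selected by partial distances from a binary Kronecker power, we determined the block-MAP threshold at every fixed rate on all BMS channels. Above the threshold, one code attains the exponent of the matrix on all channels at once. The threshold is computed from the column subsets of the matrix alone. The boundary case $I(W)=I^*$, nonbinary matrices, and efficient decoding up to the threshold are not settled here.
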